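# A LINDEBERG–FELLER THEOREM FOR THE KERNEL ESTIMATOR OF THE HAZARD FUNCTION FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

Tanner and Wong proved that the kernel estimator of a hazard function is asymptotically normal when the kernel is compatible with the tails of the lifetime and censoring distributions. For nonnegative kernels and continuously distributed observations, we replace compatibility by an explicit Lindeberg condition. It holds if and only if the estimator is asymptotically normal and equivalent to its Hájek projection. It is equivalent to normality alone if the largest observation is censored with probability bounded away from zero, or if the kernel and the data have regular tails. An example shows that some such proviso is needed. For kernels with monotone tails, we determine exactly which bandwidths give normality in every model.

*AMS subject classification.* 62G07, 62N02, 60F05.

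*Key words and phrases.* Censored data, hazard function, kernel method, Lindeberg condition, Hájek projection.

## 1. Introduction

A survival study seldom lasts until every subject has failed, and some subjects leave it early. The usual model for such data has i.i.d. lifetimes $T_1,\dots,T_n$ with cdf $F_T$ and an independent set of i.i.d. censoring times $C_1,\dots,C_n$, possibly infinite, with cdf $F_C$. One records $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. We assume that the cdf $F$ of $X_i$ is continuous.

Write $X_{(1)}<\dots<X_{(n)}$ for the ordered observations and $\delta_{(j)}$ for the indicator attached to $X_{(j)}$. The kernel estimator of the hazard rate $\lambda_T$ at a fixed point $x$ is

$$W=\hat\lambda_T(x)=\sum_{j=1}^n\frac{\delta_{(j)}K_h(x-X_{(j)})}{n-j+1},\qquad K_h(y)=h^{-1}K(y/h).$$

Our *standing assumptions* are as follows. The kernel $K$ is a symmetric probability density with $\int K^2<\infty$ and $K(t)=o(1/t)$ as $t\to\infty$. We have $0<F(x)<1$, and $\lambda_T$ exists near $x$ and is continuous and positive at $x$. Finally, $h=h_n\to0$ and $nh\to\infty$.

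The main theorem of Tanner and Wong (1983), hereafter TW, states that

$$(W-EW)/(\operatorname{Var}W)^{1/2}\to N(0,1)\quad\text{in law}\tag{N}$$

if $K$ is compatible with both $F_T$ and $F_C$. Compatibility with a cdf $G$ means that, for each $M>0$, the ratio $K_h(x-y)/(1-G(y))$ is bounded uniformly in $|y-x|>M$ and small $h$. This excludes the Gaussian kernel with bounded or Gompertz lifetimes, and every Student kernel with exponential lifetimes. We shall see that (N) holds in the first two cases at all the usual bandwidths, but can fail in the last.

The condition that separates these cases is the following. Put

$$\xi=\delta K_h(x-X),\qquad c_n=nE[\xi F(X)^{n-1}],\qquad \zeta_n=\frac{\xi-c_n}{1+n(1-F(X))},\qquad V_n=nE\zeta_n^2,$$

and consider

$$nE[\zeta_n^2;\ \zeta_n^2>\varepsilon V_n]=o(V_n)\quad\text{for every }\varepsilon>0.\tag{L}$$

Section 2 shows that $\operatorname{Var}W$ lies between two absolute multiples of $V_n$. Section 3 proves that (L) always implies (N), and that the converse holds under either of two provisos. Outside them (L) need not be necessary, and we do not obtain a criterion for (N) alone. Section 4 recovers the theorem of TW, gives a necessary and sufficient condition for their variance formula, and derives exact bandwidth thresholds and non-normal limits for particular classes of kernels.

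The estimator goes back to Watson and Leadbetter (1964) in the uncensored case. Ramlau-Hansen (1983) and Yandell (1983) studied it for compactly supported kernels, and Lo, Mack and Wang (1989) approached kernel hazard estimation through a strong representation of the Kaplan–Meier estimator. For kernels of unbounded support, the closest recent work is Breuil and Kaakaï (2025). They extend the argument of TW to kernels whose shape varies with $x$, for uncensored data, assuming a bounded hazard for normality and a form of compatibility for the variance. All these results give sufficient conditions. So do Stute (1995) and Akritas (2000), for Kaplan–Meier integrals of a fixed function. Mason and Shorack (1992) give necessary and sufficient conditions for uncensored $L$-statistics with a fixed function and regularly varying scores. Here the function changes with $n$, it is multiplied by a random indicator, and the last few terms of $W$ need not be negligible. Our proofs use the operators of Ritov and Wellner (1988) and Efron and Johnstone (1990). They also use the separation of extreme from central order statistics, as in Csörgő, Haeusler and Mason (1988).

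## 2. The mean and the variance

The variables $U_i=1-F(X_i)$ are uniform, and $X_i$ is almost surely a function of $U_i$. We therefore regard $O_i=(U_i,\delta_i)$ as the observations and write $O=(U,\delta)$ for $O_1$. Let $O_{[k]}$ be the observation with the $k$th smallest value $U_{[k]}$, that is, with the $k$th largest $X$. For a square integrable function $\phi=\phi(O)$, put

$$\phi_{[k]}=\phi(O_{[k]}),\qquad S_n(\phi)=\sum_{k=1}^n\frac{\phi_{[k]}}k,\qquad S_n^\circ(\phi)=S_n(\phi)-ES_n(\phi).$$

Thus $W=S_n(\xi)$ and $c_n=E\xi_{[1]}$. Adding a constant to $\phi$ does not change $S_n^\circ(\phi)$. We also write

$$\bar\phi(u)=E(\phi\mid U=u),\quad \tilde\phi=\frac{\phi}{1+nU},\quad \|\phi\|_n^2=nE\tilde\phi^2,\quad D_n(\phi)=nE\frac{\tilde\phi^2}{1+nU}.$$

The letter $C$ denotes absolute constants.

Let $Y(u)=\#\{i:U_i\le u\}$ be the number at risk, and let $R=Y(U)$. As $u$ decreases from 1 to 0, the observations form a marked point process with compensator $Y(u)u^{-1}du\,P(d\delta\mid U=u)$. For an integrand $g=g(u,\delta,Y(u))$, define

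$$I(g)=\sum_{k=1}^n g(O_{[k]},k)-\int_0^1\bar g(u,Y(u))\,Y(u)\frac{du}u .$$

The isometry for counting process martingales (Andersen, Borgan, Gill and Keiding, 1993, Chapter II) gives

$$EI(g)=0,\qquad EI(g)^2=\sum_kEg(O_{[k]},k)^2=nEg(O,R)^2\tag{1}$$

whenever the last expression is finite. For a given $\phi$, set

$$A_k(u)=\frac ku\int_0^u\bar\phi(v)(1-v/u)^{k-1}dv .$$

**LEMMA 1.** *For every square integrable $\phi$,*

$$ES_n(\phi)=\int_0^1\bar\phi(u)\{1-(1-u)^n\}\frac{du}u,\qquad S_n^\circ(\phi)=I\Big(\frac{\phi-A_Y}{Y}\Big),\tag{2}$$

$$EA_k(U_{[k]})^2\le4E\phi_{[1]}^2\quad(k\le n),\qquad \operatorname{Var}\phi_{[1]}\le9E\{\phi_{[1]}-A_1(U_{[1]})\}^2.\tag{3}$$

PROOF. Let $\mu_k(u)=\int_0^u\bar\phi(v)\{1-(1-v/u)^k\}\,dv/v$. Then $\mu_0=0$ and, for $k\ge1$,

$$\mu_k-\mu_{k-1}=A_k/k,\qquad u\mu_k'(u)=\bar\phi(u)-A_k(u)\quad\text{a.e.}$$

Integrate $\mu_k'$ from $U_{[k]}$ to $U_{[k+1]}$, where $U_{[n+1]}=1$, and sum over $k$. This gives

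$$\int_{U_{[1]}}^1\{\bar\phi(u)-A_{Y(u)}(u)\}\frac{du}u=\mu_n(1)-\sum_k\frac{A_k(U_{[k]})}k .$$

Hence $S_n(\phi)-\mu_n(1)=I((\phi-A_Y)/Y)$.

Let $\mathcal F_u$ be generated by the observations with $U_i>u$. On $\{Y(u)=k\}$, $k\ge1$, we have $E(\phi_{[1]}\mid\mathcal F_u)=A_k(u)$. Since $A_k$ is continuous, $|A_k(U_{[k]})|$ is at most the supremum of the absolute value of this martingale. Doob's inequality gives the first bound in (3). Thus (1) applies, and (2) follows.

For a standard exponential variable $e_1$ and locally absolutely continuous $a$, one has $\operatorname{Var}a(e_1)\le4Ea'(e_1)^2$ (Bobkov and Ledoux, 1997). Applying this in each coordinate of the Efron–Stein inequality gives the same bound with $e_1$ replaced by the maximum of $n$ independent copies. That maximum has the law of $-\log U_{[1]}$. Take $a(s)=A_1(e^{-s})$. Since $uA_1'(u)=\bar\phi(u)-A_1(u)$,

$$\operatorname{Var}A_1(U_{[1]})\le4E\{(\bar\phi-A_1)(U_{[1]})\}^2\le4E\{\phi_{[1]}-A_1(U_{[1]})\}^2 .$$

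The triangle inequality now gives the second bound in (3). □

The formula for the mean is that of TW. The case $n=1$ of (1) and (2) is the known fact that

$$Lf=f-\int_U^1\bar f(u)\frac{du}u$$

is an isometry of $L^2$ onto the functions of mean zero, with inverse $\psi\mapsto\psi-U^{-1}\int_0^U\bar\psi(u)\,du$. Note that $I(f)=\sum_iLf(O_i)$ when $f$ does not depend on $Y$.

**LEMMA 2.** *For every square integrable $\phi$,*

$$E\phi_{[1]}^2\le CD_n(\phi),\qquad E\{S_n^\circ(\phi)-I(\tilde\phi)\}^2\le CD_n(\phi),\qquad \operatorname{Var}S_n(\phi)\le C\|\phi\|_n^2 .$$

PROOF. Given $O$, the variable $R-1$ is Binomial$(n-1,U)$. Put $t=nU$. The conditional mean of $\{R(R+1)(R+2)(R+3)\}^{-1}$ is at most $t^{-4}$, and $R\ge1$, so $E(R^{-4}\mid O)\le C(1+t)^{-4}$. This also bounds $P(R=1\mid O)$, which proves the first inequality. Since $E\{(R-1-t)^4\mid O\}\le C(1+t)^2$, the Cauchy–Schwarz inequality gives

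$$E\Big\{\Big(\frac{1+t}R-1\Big)^2\,\Big|\,O\Big\}\le\frac C{1+t}.\tag{4}$$

Now $S_n^\circ(\phi)-I(\tilde\phi)=I(\phi/Y-\tilde\phi)-I(A_Y/Y)$. By (1) and (4), the first term has second moment at most $CD_n(\phi)$. By (1) and (3),

$$EI(A_Y/Y)^2\le(2\pi^2/3)E\phi_{[1]}^2.\tag{5}$$

This proves the second inequality. The third follows because $EI(\tilde\phi)^2=\|\phi\|_n^2\ge D_n(\phi)$. □

**THEOREM 1.** *For every $n$ and $h$ with $E\xi^2<\infty$, and with $A_k$ formed from $\xi$,*

$$\operatorname{Var}W=\sum_{k=1}^nk^{-2}E\{\xi_{[k]}-A_k(U_{[k]})\}^2,\qquad V_n/81\le\operatorname{Var}W\le CV_n .$$

PROOF. The identity follows from (1) and (2). Its first term and (3) show that $\operatorname{Var}\xi_{[1]}\le9\operatorname{Var}W$. Take $\phi=\xi-c_n$, so that $\|\phi\|_n^2=V_n$. Lemma 2 gives the upper bound. Jensen's inequality gives $E(R^{-2}\mid O)\ge(1+nU)^{-2}$, so by (1), (2) and (5),

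$$V_n^{1/2}\le\{EI(\phi/Y)^2\}^{1/2}\le\{1+3(2\pi^2/3)^{1/2}\}(\operatorname{Var}W)^{1/2}\le9(\operatorname{Var}W)^{1/2}.\qquad\Box$$

Under the standing assumptions $0<V_n<\infty$ for large $n$. From now on let

$$\eta=(\xi-c_n)/V_n^{1/2},\qquad \rho_n(dt)=nE[\tilde\eta^2;\ nU\in dt].$$

Then $\|\eta\|_n=1$, and $\eta_{[1]}$ has mean zero and bounded variance. The probability measure $\rho_n$ records how much of $V_n$ arises at times when about $t$ subjects remain at risk.

**DEFINITION.** The last term is *negligible* if $\operatorname{Var}\xi_{[1]}=o(V_n)$, that is, if $E\eta_{[1]}^2\to0$.

**THEOREM 2.**

a) *The last term is negligible if and only if $\rho_n[0,b]\to0$ for every $b<\infty$. In that case $S_n^\circ(\eta)-I(\tilde\eta)\to0$ in $L^2$, and $\operatorname{Var}W\sim V_n$.*

b) *Suppose that, along a subsequence, $\operatorname{Var}W/V_n\to v$, $E\eta_{[1]}^2\to w$ and $\rho_n\to\rho$ weakly on $[0,\infty]$. Put $r=\rho\{\infty\}$. Then $v\ge r+w/9$.*

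PROOF. We have

$$(1-b/n)^{n-1}\rho_n[0,b]\le E\eta_{[1]}^2\le CD_n(\eta)=C\int(1+t)^{-1}\rho_n(dt).$$

This and Lemma 2 prove (a).

For (b), apply the identity of Theorem 1 to $\eta$. By (3), its first term is at least $E\eta_{[1]}^2/9$. Again by (3), the square root of the sum over $k>j$ is at least

$$\Big(\int E\big[(1+t)^2R^{-2};\,R>j\ \big|\ nU=t\big]\,\rho_n(dt)\Big)^{1/2}-\big(4E\eta_{[1]}^2/j\big)^{1/2}.$$

By (4), the integrand tends to 1 as $t\to\infty$, uniformly in $n\ge t$. The lower limit of the integral is therefore at least $r$. Now let $j\to\infty$. □

## 3. Asymptotic normality

The projection of Hájek (1968) is $\hat W=\sum_iE(W\mid O_i)-(n-1)EW$. It is the best mean square approximation to $W$ by a sum of functions of single observations, and $E(W-\hat W)^2=\operatorname{Var}W-\operatorname{Var}\hat W$.

When the last term is negligible, Theorem 2 reduces (N) to a question about independent summands. The difficulty is to deduce negligibility from (N). We need two lemmas. The second shows that nonnegative contributions from the largest observations have a left tail too light to be normal.

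**LEMMA 3.** *If $\operatorname{Var}\hat W\sim\operatorname{Var}W$, then $\eta_{[1]}\to0$ in probability.*

PROOF. Since $L$ maps onto the functions of mean zero, $(\hat W-EW)/V_n^{1/2}=I(\chi)$ for some $\chi=\chi_n(O)$. Form $A_k$ from $\eta$. By (1), (2) and Theorem 1,

$$nE\{(\eta-A_R(U))/R-\chi\}^2\to0 .$$

Fix $0<a<1<b$ and put $|f|_*^2=nE[f^2;\ a\le nU\le b]$. On this range, $P(R=k\mid O)$ is bounded away from zero for each fixed $k$ and all large $n$. Hence $|(\eta-A_k)/k-\chi|_*\to0$ for every $k$. Also $|\eta|_*\le1+b$, and Jensen's inequality gives $A_k^2\le k(1+b)^2/a$ on the same range. Therefore

$$\limsup_n|\eta-A_1|_*\le\limsup_n|\eta-A_k|_*/k=O(k^{-1/2}),$$

so $|\eta-A_1|_*\to0$.

Since $uA_1'=\bar\eta-A_1$, the oscillation of $A_1$ on $[a/n,b/n]$ is at most $a^{-1/2}|\eta-A_1|_*$. The law of $O_{[1]}$ is bounded by $n$ times that of $O$, and $nU_{[1]}$ is asymptotically exponential. As $a$ and $b$ are arbitrary, $\eta_{[1]}-A_1(1/n)\to0$ in probability. Finally $A_1(1/n)\to0$, because $\eta_{[1]}$ has mean zero and bounded variance. □

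**LEMMA 4.** *Let $\phi_n\ge0$, with $\|\phi_n\|_n$ bounded and*

$$\omega(a):=\limsup_n\|\phi_n1\{nU>a\}\|_n\to0\qquad(a\to\infty).$$

*If $S_n^\circ(\phi_n)\to Z$ in law, then $z^{-2}\log P(Z<-z)\to-\infty$ as $z\to\infty$. The same holds along a subsequence.*

PROOF. Fix $\kappa>0$ and put $a=\kappa z^2$, with $z$ so large that $a\ge1$. By (2) and the Cauchy–Schwarz inequality,

$$ES_n(\phi_n)-\int_{a/n}^1\bar\phi_n\frac{du}u\le2nE[\tilde\phi_n;\ nU\le a]\le2a^{1/4}\|\phi_n\|_n+2a^{1/2}\|\phi_n1\{nU>\sqrt a\}\|_n .$$

For each sufficiently large $z$, the right side is below $z/2$ for all large $n$.

Let $\Omega$ be the event that $Y(u)\ge nu/2$ for all $u\ge a/n$. The process $Y(u)/u$ is a martingale as $u$ decreases. Doob's inequality, applied to $\exp\{-aY(u)/(nu)\}$, gives

$$P(\Omega^c)\le e^{a/2}Ee^{-Y(a/n)}\le\exp\{a/2-(1-e^{-1})a\}\le e^{-a/8}.$$

Put $g=\phi_n1\{nu>a,\ Y\ge nu/2\}/Y$. Discarding the nonnegative terms with $nU_i\le a$, we find that on $\Omega$

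$$S_n^\circ(\phi_n)\ge I(g)-z/2 .$$

The predictable variation of $I(g)$ satisfies

$$\int_0^1\overline{g^2}\,Y\frac{du}u\le\int_{a/n}^1\frac{2\overline{\phi_n^2}}{nu^2}\,du\le s_n:=8\|\phi_n1\{nU>a\}\|_n^2 .$$

For $\theta>0$, the variable

$$\exp\Big\{-\theta I(g)-\int_0^1\overline{(e^{-\theta g}-1+\theta g)}\,Y\frac{du}u\Big\}$$

is the terminal value of a nonnegative local martingale started at 1. Since $g\ge0$, we have $e^{-\theta g}-1+\theta g\le\theta^2g^2/2$. Thus $Ee^{-\theta I(g)}\le e^{\theta^2s_n/2}$, and $P(I(g)<-z/2)\le\exp\{-z^2/(8s_n)\}$. Letting $n\to\infty$ gives

$$P(Z<-z)\le e^{-\kappa z^2/8}+\exp\{-z^2/(64\,\omega(\kappa z^2)^2)\}.$$

Hence $\limsup z^{-2}\log P(Z<-z)\le-\kappa/8$, and $\kappa$ is arbitrary. □

The two provisos mentioned in the introduction are these.

**(A)** $\limsup_nP(\delta_{(n)}=1)<1$.

**(B)** $F$ is in the domain of attraction of an extreme value law for maxima. For large $t$, the kernel is twice continuously differentiable, $K'<0$, and $KK''/(K')^2$ is bounded.

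Condition (A) asks for no regularity of $K$ or of the tail of $F$. Condition (B) allows light censoring or none, and covers the Gaussian, logistic, Laplace and Student kernels.

**THEOREM 3.** *Under the standing assumptions:*

a) *(L) holds if and only if (N) holds and $\operatorname{Var}\hat W\sim\operatorname{Var}W$. In that case $\operatorname{Var}W\sim V_n$.*

b) *If (A) or (B) holds, then (L) is necessary and sufficient for (N).*

PROOF. There are five steps.

(i) *(L) implies that the last term is negligible. If the last term is negligible, then $\operatorname{Var}\hat W\sim\operatorname{Var}W\sim V_n$, and (N) is equivalent to (L).*

PROOF. Under (L), $\rho_n[0,b]\le\varepsilon b+o(1)$ for every $\varepsilon>0$. Theorem 2(a) gives the first assertion, and with the optimality of $\hat W$ it gives the variance relations.

Call a sequence $f_n$ with $nEf_n^2$ bounded a *Lindeberg sequence* if $nE[f_n^2;|f_n|>\varepsilon]\to0$ for every $\varepsilon>0$. This is equivalent to having a decomposition

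$$f_n=p_n+q_n,\qquad nEp_n^4\to0,\qquad nEq_n^2\to0.\tag{6}$$

In one direction, truncate $f_n$ at a level tending slowly to zero. In the other, use $f_n^21\{|f_n|>\varepsilon\}\le16p_n^4/\varepsilon^2+4q_n^2$.

Hardy's inequalities state that $f\mapsto\int_u^1f(v)\,dv/v$ and $f\mapsto u^{-1}\int_0^uf(v)\,dv$ are bounded on $L^q(0,1)$ for $1<q<\infty$. The formulas for $L$ and its inverse therefore define bounded operators on $L^2$ and $L^4$, and they preserve (6). Condition (L) says that $\tilde\eta$ is a Lindeberg sequence, so it holds exactly when $L\tilde\eta$ is one.

The sum $I(\tilde\eta)=\sum_iL\tilde\eta(O_i)$ has i.i.d. centered terms and variance 1. By the Lindeberg–Feller theorem, it converges to $N(0,1)$ if and only if (L) holds. Now apply Theorem 2(a). □

For the rest of the proof, suppose that **(N) holds and (L) fails**. By (i), the last term is not negligible. Pass to a subsequence as in Theorem 2(b), with $w>0$, along which $\eta_{[1]}$ has a limit law $\nu$. Then $S_n^\circ(\eta)\to N(0,v)$, and $0<v<\infty$ by Theorem 1.

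(ii) *If $b_n\to\infty$ slowly enough, then along a further subsequence $Z_n=S_n^\circ(\eta1\{nU\le b_n\})$ has a nondegenerate normal limit.*

PROOF. For $b_n\to\infty$ slowly enough, $b_n^2/n\to0$, and both $\rho_n(b_n,\infty)$ and $\rho_n(b_n^3,\infty)$ tend to $r$. Put

$$\psi=L(\tilde\eta1\{nU>b_n^3\}),\qquad Z_n'=\sum_i\psi(O_i).$$

Then $E(Z_n')^2\to r$, and Lemma 2 gives $S_n^\circ(\eta)-Z_n-Z_n'\to0$ in $L^2$.

Replace each observation with $nU_i\le b_n$ by an independent draw from the law of $O$ given $nU>b_n$, and call the resulting sample $(O_i^*)$. This sample is independent of $Z_n$, because $Z_n$ depends only on the observations that were removed. On $\{nU\le b_n\}$, the Cauchy–Schwarz inequality gives

$$|\psi|\le\Big(\int_{b_n^3}^\infty t^{-2}dt\Big)^{1/2}=b_n^{-3/2}.$$

Also $E(|\psi|\mid nU>b_n)\le2n^{-1/2}$ for large $n$. On average $b_n$ observations are replaced, so

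$$E\Big|Z_n'-\sum_i\psi(O_i^*)\Big|\le b_n(b_n^{-3/2}+2n^{-1/2})\to0 .$$

The pairs $(Z_n,Z_n')$ are bounded in $L^2$. Along a further subsequence they therefore converge to independent variables $(Z,Z')$ with $Z+Z'\sim N(0,v)$. Cramér's theorem states that independent summands of a normal variable are normal or constant. Since $\operatorname{Var}Z'\le r$, Theorem 2(b) gives $\operatorname{Var}Z\ge v-r\ge w/9>0$. □

(iii) *The support of $\nu$ is unbounded below.*

PROOF. Suppose that $\nu(-\infty,-B]=0$ for some $B>0$. Then

$$nE[(1-U)^{n-1};\ \eta\le-B]=P(\eta_{[1]}\le-B)\to0 .$$

Hence $nP(\eta\le-B,\ nU\le b)\to0$ for each fixed $b$. Choose $b_n$ in (ii) to grow so slowly that this remains true with $b=b_n$.

Put $\phi_n=(\eta+B)^+1\{nU\le b_n\}$. With probability tending to one,

$$S_n(\phi_n)=S_n(\eta1\{nU\le b_n\})+B\sum_{k\le n}k^{-1}-BS_n(1\{nU>b_n\}).$$

By Lemma 2, the last term has variance $O(1/b_n)$. Thus $S_n^\circ(\phi_n)-Z_n$ is a constant plus $o_P(1)$. It has mean zero and bounded variance, so it tends to zero in probability.

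Moreover $\|\phi_n\|_n\le1+B$, and

$$\limsup_n\|\phi_n1\{nU>a\}\|_n\le\rho[a,\infty)^{1/2}+B(1+a)^{-1/2}\to0\qquad(a\to\infty).$$

Lemma 4 now contradicts (ii). □

(iv) *For some $c>0$, $\nu\{|y|>z\}=O(e^{-cz^2})$.*

PROOF. Given $O_{[2]},\dots,O_{[n]}$, the observation $O_{[1]}$ has the law of $O$ conditioned on $U<U_{[2]}$. Let $\eta'$ be the value of $\eta$ at a conditionally independent second draw from this law. Then $S_n(\eta)-\eta_{[1]}+\eta'$ has the same law as $S_n(\eta)$, so

$$\limsup_nP(|\eta_{[1]}-\eta'|>z)\le4e^{-z^2/(8v)}.$$

Since $nE[\eta^2;nU\le1]\le4$, we have $nP(|\eta|\le3,\ nU\le1)\ge5/9$. Fix $z>3$ and condition on $O_{[1]}$, with $nU_{[1]}\le z^2$. The probability that $1\le n(U_{[2]}-U_{[1]})\le2$ tends uniformly to $e^{-1}-e^{-2}>1/5$. On this event, $|\eta'|\le3$ with conditional probability at least $5/\{9(z^2+2)\}$. Consequently, for large $n$,

$$P(|\eta_{[1]}|>z)\le P(nU_{[1]}>z^2)+9(z^2+2)P(|\eta_{[1]}-\eta'|>z-3).$$

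The first term on the right is at most $e^{-z^2}$. Let $n\to\infty$. □

(v) *Each of $\operatorname{Var}\hat W\sim\operatorname{Var}W$, (A) and (B) leads to a contradiction.*

PROOF. In the first case, Lemma 3 shows that $\nu$ is the point mass at zero, contrary to (iii).

Since $\xi\ge0$, we have $\eta\ge-c_n/V_n^{1/2}$. Step (iii) therefore forces $c_n/V_n^{1/2}\to\infty$. As $\eta_{[1]}$ is tight, it follows that $\xi_{[1]}/c_n\to1$ in probability. In particular $P(\delta_{(n)}=1)\to1$, contrary to (A).

Assume (B), and put $\tau_n=(X_{(n)}-x)/h$. Then $\tau_n\to\infty$ and $K(\tau_n)/(hc_n)\to1$ in probability. Hence $hc_n=K(t_n)$ for constants $t_n\to\infty$. The derivative of $\log|K'|$ with respect to $\log K$ is $KK''/(K')^2$, which is bounded. So $K'(s)/K'(t_n)\to1$ in probability, uniformly for $s$ between $t_n$ and $\tau_n$. The mean value theorem gives constants $\alpha_n>0$ and $y_n$ such that, with probability tending to one,

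$$-\eta_{[1]}=\alpha_n(X_{(n)}-y_n)(1+o_P(1)).$$

By the convergence of types theorem (Resnick, 1987, Chapter 0), the reflection of $\nu$ is degenerate or of Weibull, Gumbel or Fréchet type. The first two are bounded above, contrary to (iii). The last two have exponential or polynomial upper tails, contrary to (iv). □

Steps (i) and (v) prove the theorem. □

REMARKS.

(i) Apart from case (B), the proof uses only that $\xi$ is a nonnegative, nonconstant, square integrable function of $O$. It may depend on $n$ in any way. The results therefore apply also to nonnegative asymmetric kernels and to points $x$ that move with $n$.

(ii) Without (A) or (B), steps (iii) and (iv) still restrict the exceptions. Normality can hold without (L) only if $\eta_{[1]}$ has a subsequential limit that is sub-Gaussian and unbounded below. The example at the end of Section 4 shows that this can occur.

## 4. Explicit conditions and examples

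Fix $M>0$ with $F(x+M)<1$, and put

$$\sigma^2=\frac{\lambda_T(x)}{1-F(x)}\int K^2,\qquad V_n^*=nE[\zeta_n^2;\ X>x+M].$$

Let $\xi^0=\xi1\{X\le x+M\}$ and $\zeta^0=\zeta_n1\{X\le x+M\}$.

**LEMMA 5.** *Both $f_n=\sqrt{nh}\,\tilde\xi^0$ and $f_n=\sqrt{nh}\,\zeta^0$ are Lindeberg sequences with $nEf_n^2\to\sigma^2$. In particular, $nh(V_n-V_n^*)\to\sigma^2$.*

PROOF. For every $d>0$, $\sup_{|y|>d}K_h(y)\to0$. Near $x$, the uncensored observations have subdensity $\lambda_T(1-F)$. Thus, for small fixed $d$, the first sequence satisfies

$$nEf_n^2=h\int_{|y-x|\le d}K_h^2(x-y)\frac{\lambda_T(y)(1-F(y))}{(n^{-1}+1-F(y))^2}\,dy+o(1)\to\sigma^2 .$$

It is bounded by a constant multiple of $(nh)^{-1/2}K((x-X)/h)$. Its Lindeberg sum is therefore $O(\int K^21\{K>\varepsilon'\sqrt{nh}\})+o(1)$ for some $\varepsilon'>0$, and this tends to zero.

Next, $E\xi^0=O(1)$, so

$$c_n=E[\xi_{[1]};\ X_{(n)}>x+M]+O(nF(x+M)^{n-1})\to0.\tag{7}$$

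The difference $q_n$ between the two sequences satisfies $nEq_n^2=O(hc_n^2)\to0$. Now use (6). □

**COROLLARY 1.** *The variance formula $\operatorname{Var}W\sim\sigma^2/(nh)$ of TW holds if and only if $nhV_n^*\to0$. Whenever it holds, so does (N). Neither (A) nor (B) is needed.*

PROOF. If $nhV_n^*\to0$, Lemma 5 gives (L) and $nhV_n\to\sigma^2$, and Theorem 3(a) applies.

Conversely, suppose that $nh\operatorname{Var}W\to\sigma^2$. On $\{X\le x+M\}$, $nU\to\infty$ uniformly. Along any subsequence as in Theorem 2(b), we therefore have $r\ge\lim(V_n-V_n^*)/V_n=v$, and so $w=0$. The last term is thus negligible. Hence $V_n\sim\operatorname{Var}W$, and $nhV_n^*\to0$. □

**COROLLARY 2.** *(L), and hence (N), holds if*

$$\varepsilon_n:=\sqrt{nh}\ \sup_{y>x+M,\ F(y)<1}\ \frac{K_h(x-y)}{1+n(1-F(y))}\to0 .$$

PROOF. Since $E(1+nU_{[1]})\le2$, (7) gives $\sqrt{nh}\,c_n\le2\varepsilon_n+o(1)$. So $\sqrt{nh}\,\zeta_n\to0$ uniformly on $\{X>x+M\}$, outside a null set. Lemma 5 handles $\zeta^0$ and shows that $\liminf nhV_n\ge\sigma^2$. □

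Compatibility with $F_T$ and $F_C$ gives $K_h(x-y)=O((1-F(y))^{1/2})$ for $y>x+M$, and hence $\varepsilon_n=O(\sqrt h)$. Corollary 2 therefore contains Theorem 3 of TW.

In practice $F_T$ and $F_C$ are unknown, and one wants a condition on $K$ and $h$ alone.

**COROLLARY 3.** *Fix $x>0$ and the sequence $h_n$, and let $K(t)$ be nonincreasing for large $t$. Then (N) holds for every pair $(F_T,F_C)$ satisfying the standing assumptions if and only if*

$$(n/h)^{1/2}K(M/h)\to0\quad\text{for every }M>0.\tag{8}$$

PROOF. For large $n$, $\varepsilon_n\le(n/h)^{1/2}K(M/h)$. This proves sufficiency.

Suppose that (8) fails for some $M$. By monotonicity we may decrease $M$ so that $K$ is continuous at $M/h_n$ for all large $n$, since only countably many values of $M$ are excluded. Put $k_n=K_h(M)$. Along a subsequence, to which we restrict attention, $(nh)^{-1}=O(k_n^2)$.

Choose positive $d_n\to0$ with $K_h\le2k_n$ on $[M-d_n,M]$. The function $d\mapsto\sup\{h_n:d_n\le d\}$ tends to zero as $d\to0$. So there is a cdf $F$ on $[0,x+M]$, with a positive continuous density in the interior, such that $1-F(x+M-d_n)\ge h_n$ for large $n$. Take $1-F_T=1-F_C=(1-F)^{1/2}$. Then $\delta$ is a fair coin independent of $X$. Thus (A) holds and $\operatorname{Var}\xi_{[1]}\ge(\tfrac14-o(1))k_n^2$.

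Split $\|\xi\|_n^2$ over three regions. The region $X\le x+M/2$ contributes $O((nh)^{-1})$, by Lemma 5. The region $U\le h$ contributes at most $4k_n^2$. On the remainder, $\xi\to0$ uniformly and $nU>nh$, so its contribution is $o((nh)^{-1})$. By Theorem 1 and Lemma 2, $V_n\le C\|\xi\|_n^2=O(k_n^2)$. The last term is not negligible, so (L) fails. By Theorem 3(b), so does (N). □

Condition (8) reads $h^2\log n\to0$ for the Gaussian kernel, and $h\log n\to0$ for the logistic and Laplace kernels. When $K(t)\sim\kappa t^{-\alpha}$ it reads $nh^{2\alpha-1}\to0$. For these last kernels we can also identify non-normal limits.

**COROLLARY 4.** *Suppose that $K(t)\sim\kappa t^{-\alpha}$, with $\kappa>0$ and $\alpha>1$. As $u\to0$, let $m(u)=P(\delta=1\mid U=u)\to p\in(0,1)$, and let $Q(u)=F^{-1}(1-u)$ be slowly varying. Put $k_n=K_h(Q(1/n)-x)$. Then (N) holds if and only if $\sqrt{nh}\,k_n\to0$. If $\sqrt{nh}\,k_n\to\theta\in[0,\infty]$, then*

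$$\frac{W-EW}{(\operatorname{Var}W)^{1/2}}\to\frac{\sigma G+\theta Z_p}{\{\sigma^2+\theta^2p(1-p)\pi^2/6\}^{1/2}}\quad\text{in law},\qquad Z_p=\sum_{k=1}^\infty\frac{B_k-p}k .$$

*Here $G$ is standard normal, the $B_k$ are Bernoulli$(p)$, and all are independent. For $\theta=\infty$ the limit is the standardized form of $Z_p$.*

PROOF. Let $J=1\{X>x+M\}$. Since $X=Q(U)$ almost surely, we can write $JK_h(x-X)=k_ng_n(nU)$. Slow variation gives $g_n(t)\to1$ for each $t>0$. Monotonicity of $Q$ and Potter's bounds give $g_n(t)=O((1+t)^{1/4})$, uniformly in large $n$. By dominated convergence,

$$\|\delta g_n(nU)-p-(\delta-m)J\|_n\to0 .$$

Lemma 2 then gives

$$W-EW=S_n^\circ(\xi^0)+k_nS_n((\delta-m)J)+o_{L^2}(k_n).$$

We have $D_n(\sqrt{nh}\,\xi^0)\to0$. By Lemmas 2 and 5 and the argument of step (i), $\sqrt{nh}\,S_n^\circ(\xi^0)\to N(0,\sigma^2)$, with convergence of the variance.

Condition on all the $X_i$ and on those $\delta_i$ with $X_i\le x+M$. This fixes $S_n^\circ(\xi^0)$. It makes $S_n((\delta-m)J)$ a sum of independent centered terms. The $k$th term is bounded by $1/k$, and its conditional law converges in probability to that of $(B_k-p)/k$. The two main terms are therefore uncorrelated and asymptotically independent, and $S_n((\delta-m)J)\to Z_p$ with convergence of the variance.

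This proves the limit, also along subsequences. For $\theta>0$ the limit has an independent two-valued summand, so it is not normal, by Cramér's theorem. □

For example, with exponential lifetimes, exponential censoring and the Cauchy kernel, (N) holds exactly when $nh^3=o(\log^4n)$.

**EXAMPLE.** The provisos in Theorem 3(b) cannot both be omitted. Let $T$ be uniform on $(0,2)$, with no censoring, and let $x=1$. Let $\beta_j(y)$ count the ones among the first $j$ binary digits of the fractional part of $y$. Define

$$K(\pm(2^j-s))=4^{-j}\beta_j(1/s),\qquad 0<s<1,\ j\ge1 .$$

These pieces have total mass at most $8/9$. Spread the remaining mass uniformly over $[-1,1]$, and set $K=0$ elsewhere. This kernel satisfies the standing assumptions.

First fix $h=2^{-j}$ and let $n\to\infty$. The function $\phi=2^j\xi-j/2$ is bounded, and equals $\beta_j(2^{-j-1}/U)-j/2$ for $U<2^{-j-1}$. For each $l$, the vector $(nU_{[k]})_{k\le l}$ converges in total variation to the first $l$ points $(\Gamma_k)_{k\le l}$ of a unit Poisson process. By the Riemann–Lebesgue lemma, the fractional parts of $2^{-j-1}/U_{[k]}$ are asymptotically i.i.d. uniform and independent of these points. Hence

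$$S_n(\phi1\{nU\le a\})\to\sum_{\Gamma_k\le a}\frac{N_k-j/2}{k},$$

where the $N_k$ are i.i.d. Binomial$(j,\frac12)$ and independent of the $\Gamma_k$. The first two moments converge too, because the left side is bounded by a multiple of $Y(a/n)$. By Lemma 2, the rest of $S_n(\phi)$ has variance $O(1/a)$.

Letting $a\to\infty$, we find that $2^j(W-EW)$ converges, together with its variance, to a sum of $j$ independent copies of $Z_{1/2}$. Also $\operatorname{Var}\xi_{[1]}/\operatorname{Var}W\to6/\pi^2$. Now let $j=j_n\to\infty$ slowly enough. The ordinary central limit theorem gives (N), but the last term is not negligible, so (L) fails.
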